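# On Short Descriptions of the Stability Region of Multi-Queue Multi-Server Queueing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how accurately the stability region of a multi-queue multi-server (MQMS) system with $N$ queues can be described by few inequalities in the rate variables, without auxiliary variables. We show that polynomially many linear inequalities can be forced to misjudge the region by a factor $\Omega(\sqrt{N/\log N})$. In contrast, one convex quadratic inequality and $O(N\log^{7/2}N)$ linear ones achieve the factor $2N^{1/3}$ for every channel distribution with finite means. This order is optimal: for a certain single-server ON-OFF system, even $\frac12\exp(N^{1/3})$ convex polynomial inequalities of fixed degree lose a factor $\Omega(N^{1/3})$. For independent links, $K$ servers and rates in $\{0,\dots,M\}$, we find the exact threshold for linear descriptions. The factor $KM/(1-e^{-KM})$ is achieved by $N+1$ inequalities, and for fixed $K$ and $M$ any smaller constant requires exponentially many in the worst case.

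## I. Introduction

A queueing network can carry a traffic load only if the vector of arrival rates lies in its *stability region* $\Lambda$. A flow controller therefore needs $\Lambda$ in a form that can serve as the constraint set of a problem such as

$$\text{maximize}\ \ \sum_{n=1}^N f_n(\lambda_n)\qquad\text{subject to}\ \ \lambda\in\Lambda, \tag{1}$$

where $\lambda_n$ is the rate admitted to queue $n$ and $f_n$ is a nondecreasing concave utility. For this purpose, Halabian, Lambadaris and Lung [1] described the region of an MQMS system by a finite list of linear inequalities. Their list has $2^N-1$ members already for ON-OFF links. They also showed, in a two-queue example, that one nonlinear inequality may replace infinitely many linear ones. Our goal is to determine how far such descriptions can be shortened when an error is tolerated, and how much nonlinear inequalities help.

Exact descriptions were studied in [1]–[6]. In [3], the region of a single server with ON-OFF links was obtained. This was extended to several servers in [4] and to multi-rate links in [1], [2]. In [5], a minimal list of inequalities was derived for a single server under a nondegeneracy assumption, and its length was computed. In [6], the region was represented with an auxiliary variable for each queue and channel state. As in [1], we consider inequalities in the rates alone. Our lower bounds do not apply to representations with auxiliary variables.

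Approximate descriptions have mainly been studied for general convex bodies. John's theorem [7] approximates a symmetric body by an ellipsoid within a factor $\sqrt N$, and an algorithmic version for polymatroids was given in [8]. In [9] and [10], Barvinok treated approximation by polynomials and by polytopes. For fixed degree, or for polynomially many facets, these guarantees are again of order $\sqrt N$. For one server with independent ON-OFF links, the correlation gap inequality (see [11]) gives the factor $e/(e-1)$.

In this paper, we show that the optimal factor for MQMS regions and convex inequalities of fixed degree $d\ge2$ has order $N^{1/3}$. A single quadratic inequality gives the entire improvement in the exponent over linear descriptions. We also determine the exact constant for linear descriptions with independent links. Table I summarizes the results. Its lower bounds hold for all lists of polynomial length as $N\to\infty$, and its upper bounds use lists of nearly linear length.

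**Table I. Worst-case approximation factors.**

| Links | Inequalities | Lower bound | Upper bound |
|---|---|---|---|
| arbitrary | linear | $\Omega(\sqrt{N/\log N})$ | $\sqrt N$ |
| arbitrary | convex, fixed degree $d\ge2$ | $N^{1/3}/(96d^2)$ | $2N^{1/3}$ |
| independent, $K$ and $M$ fixed | linear | $\frac{KM}{1-e^{-KM}}-o(1)$ | $\frac{KM}{1-e^{-KM}}$ |

Section II presents the model. Section III defines the loss of a description and states the known results that we use. Section IV proves the lower and upper bounds, and Section V concludes.

## II. Model Description

We first fix notation. Let $\mathcal N=\{1,\dots,N\}$ with $N\ge2$. For $S\subseteq\mathcal N$, we write $\mathbf 1_S$ for its indicator vector and $x(S)=\sum_{n\in S}x_n$. The all-ones vector is $\mathbf 1$ and the unit vectors are $e_n$. Positive and negative parts $x^+,x^-\ge0$ are taken entrywise. Let $\Delta=\{x\ge0: x(\mathcal N)\le1\}$.

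The system has $N$ queues and $K$ servers. In each slot, the scheduler observes the channel matrix $C=(C_{n,k})$ and assigns each server to one queue. Server $k$ offers $C_{n,k}$ units of service if it is assigned to queue $n$. In the packet model, $C_{n,k}\in\{0,\dots,M\}$, and $M=1$ is the ON-OFF case. In the fluid model, the entries are nonnegative random variables with finite means. The links are *independent* if all $NK$ entries are independent. We assume that $m_n=\sum_k E[C_{n,k}]>0$ for every $n$, since other queues can be deleted.

Taking expectations under the stationary channel distribution, define

$$h(\alpha)=\sum_{k=1}^K E\Big[\max_n\alpha_nC_{n,k}\Big],\qquad \alpha\in\mathbb R_+^N .$$

The region obtained in [1] is

$$\Lambda=\{\lambda\ge0:\ \alpha\cdot\lambda\le h(\alpha)\ \text{ for all }\alpha\ge0\}. \tag{2}$$

We take (2) as the definition of $\Lambda$, so the time dependence of the channels and arrivals plays no role below.

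The set $\Lambda$ is compact and convex. It is also *down-closed*: $0\le x\le\lambda\in\Lambda$ implies $x\in\Lambda$. It contains the mean service vector of every randomized allocation rule. Assigning each server to a queue that maximizes $\alpha_nC_{n,k}$ shows that $h(\alpha)=\max_{\lambda\in\Lambda}\alpha\cdot\lambda$.

If the channel has finitely many states, we can absorb their probabilities into the columns and write

$$h(\alpha)=\sum_{j=1}^s\max_n\alpha_nc^j_n,\qquad c^j\in\mathbb R_+^N. \tag{3}$$

Then $\lambda\ge0$ belongs to $\Lambda$ exactly when there are probability vectors $\psi^1,\dots,\psi^s$ on $\mathcal N$ with

$$\lambda_n\le\sum_{j=1}^s c_n^j\psi_n^j\qquad\text{for all }n. \tag{4}$$

Indeed, (4) defines a compact, convex, down-closed set with support function (3).

## III. Background

### A. Descriptions and Their Loss

**Definition 1.** An *$(L,d)$-description* of $\Lambda$ is a set

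$$\mathcal R=\{\lambda\ge0:\ p_\ell(\lambda)\le0,\ \ell=1,\dots,L\}$$

that contains $\Lambda$, where each $p_\ell$ is a polynomial of degree at most $d$ that is convex on $\mathbb R_+^N$. The description is *linear* if $d=1$.

The coefficients may depend on the channel distribution in any way.

**Definition 2.** The *loss* of $\mathcal R$ is the infimum of all $\gamma$ such that $\mathcal R\subseteq\gamma\Lambda$.

The loss is at least one. It is the largest factor by which replacing $\Lambda$ with $\mathcal R$ overestimates the optimum of (1) for linear utilities. If the loss is $\gamma$, a controller can safely use the set $\mathcal R/\gamma$, which contains $\Lambda/\gamma$.

*Example.* For the two-queue fading system in [1], put $x=\lambda_1/\mu_1$ and $y=\lambda_2/\mu_2$, where $\mu_1,\mu_2$ are the mean link rates. The nonlinear constraint found there is equivalent on the quadrant to $(x-y)^2+2(x+y)\le3$. This is a $(1,2)$-description with loss one.

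### B. Some Known Inequalities

Besides the inequalities of Chebyshev, Hölder and Hoeffding, we use three published results.

*Markov's inequality for polynomials* [12]. If $g$ has degree at most $d$, then $\max_{[0,T]}|g'|\le(2d^2/T)\max_{[0,T]}|g|$.

*Self-bounding inequality* [13]. Let $W\ge0$ be a function of independent random variables $\xi_1,\dots,\xi_N$. Suppose that there are functions $W_n$, not depending on $\xi_n$, with $0\le W-W_n\le1$ and $\sum_n(W-W_n)\le W$. Then $\ln E[e^W]\le(e-1)E[W]$.

*Sparsification theorem* [14, Theorem 1.1]. For every finite sum of seminorms on $\mathbb R^N$ and every $\varepsilon\in(0,1)$, some nonnegative combination of $O(\varepsilon^{-2}N\log(N/\varepsilon)\log^{5/2}N)$ of the summands lies everywhere between $1-\varepsilon$ and $1+\varepsilon$ times the sum.

## IV. Necessary and Sufficient Loss for Descriptions of the MQMS Stability Region

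### A. Necessary Loss for General Channel Distributions

Fix $N$, $L$, $d$ and a number $B>0$ such that

$$B\le\sqrt{N/\ln(2L)},\qquad\text{and also}\quad B\le N^{1/3}/d^2\ \text{ if }d\ge2. \tag{5}$$

Consider one server with ON-OFF links. With probability $1/(1+B)$, all links are ON. Otherwise exactly one link, chosen uniformly, is ON. With $r=B/N$, we have $(1+B)h(\alpha)=\max_n\alpha_n+r\sum_n\alpha_n$. Hence the stability region is $P/(1+B)$, where

$$P=\Delta+[0,r]^N=\Big\{x\ge0:\ \sum_n(x_n-r)^+\le1\Big\}. \tag{6}$$

Scaling does not change the loss, so we work with $P$. We will prove that the loss is at least $B/96$, and may therefore assume $B\ge96$. Set

$$\delta=\frac1B,\qquad \tau=\frac{B^2}{4N},\qquad z=\frac r4\mathbf 1,$$

so that $\delta\tau=r/4$. Let $\xi_1,\dots,\xi_N$ be independent Bernoulli variables with mean $\delta$.

The random vector $z+\tau\xi$ typically lies far outside $P$. The first lemma shows that a convex polynomial of low degree cannot detect this on average. Its proof trades many small rate increases for a few large ones, which $P$ can accommodate. The use of Markov's inequality to limit polynomials of low degree follows the polynomial method [15].

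**Lemma 1.** *Let $p$ be a polynomial of degree at most $d$ that is convex on $\mathbb R_+^N$ and nonpositive on $P$. Then $E[p(z+\tau\xi)]\le0$.*

*Proof.* If $d=1$, the expectation equals $p(\frac r2\mathbf 1)\le0$. Let $d\ge2$ and put $\eta=2d^6\delta\tau^2$. Since $d^6B^3\le N$,

$$N\eta=\frac{d^6B^3}{8N}<1,\qquad 2d^5\tau=\frac{d^5B^2}{2N}<1.$$

In particular, $\tau\le1/d$ and $\eta/d\le\delta\tau$. Hence there is $v\in[0,\delta\tau]$ with $\eta/d+(1-\eta)v=\delta\tau$. Let $V_1,\dots,V_N$ be independent, each equal to $1/d$ with probability $\eta$ and to $v$ otherwise. Then $V_n$ and $\tau\xi_n$ have the same mean.

Let $\varphi$ be a univariate polynomial of degree at most $d$ that is convex on $[0,\infty)$. The function $g(x)=\varphi(x)-\varphi(0)-x\varphi'(0)$ is nonnegative and nondecreasing there. Two applications of Markov's inequality on $[0,1/d]$ give $|g''|\le4d^6g(1/d)$. Since $g(0)=g'(0)=0$,

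$$E[g(\tau\xi_n)]=\delta g(\tau)\le2d^6\delta\tau^2g(1/d)=\eta\, g(1/d)\le E[g(V_n)].$$

As the means agree, $E[\varphi(\tau\xi_n)]\le E[\varphi(V_n)]$. Replacing one coordinate at a time gives

$$E[p(z+\tau\xi)]\le E[p(z+V)]. \tag{7}$$

For $J\subseteq\mathcal N$, define $\Phi(J)=p\big(z+v\mathbf 1+(1/d-v)\mathbf 1_J\big)$. If $|J|\le d$, the argument lies in $P$ by (6), so $\Phi(J)\le0$.

Moreover, $\Phi$ is a multilinear polynomial of degree at most $d$ in the entries of $\mathbf 1_J$. The coefficient of the monomial indexed by $I$ is $\sum_{J\subseteq I}(-1)^{|I\setminus J|}\Phi(J)$. Therefore

$$\begin{aligned}E[p(z+V)]&=\sum_{|I|\le d}\eta^{|I|}\sum_{J\subseteq I}(-1)^{|I\setminus J|}\Phi(J)\\&=\sum_{|J|\le d}\Phi(J)\,\eta^{|J|}\sum_{i=0}^{d-|J|}\binom{N-|J|}{i}(-\eta)^i .\end{aligned}$$

Because $N\eta<1$, the terms of each inner sum are nonincreasing in absolute value. Each inner sum is thus nonnegative, and the right side of (7) is nonpositive. ∎

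To handle many inequalities at once, we turn this average statement into an exponential tail bound. Some care is needed because $p$ need not be monotone.

**Lemma 2.** *Under the assumptions of Lemma 1,*

$$\Pr\big(p(z+\tau\xi/8)>0\big)\le e^{-1/\tau}.$$

*Proof.* The point $z$ is interior to $P$. If $p(z)=0$, convexity forces $p$ to vanish near $z$, hence everywhere, and there is nothing to prove. Otherwise normalize so that $p(z)=-1$. Define

$$\mathcal F=\{x\ge0:p(x)\le0\},\qquad \mathcal A=\{a\in\mathbb R^N:\ a\cdot(x-z)\le1\ \text{ for all }x\in\mathcal F\}.$$

By separation, $x\in\mathcal F$ if and only if $a\cdot(x-z)\le1$ for all $a\in\mathcal A$. The set $\mathcal F$ contains $[0,r/2]^N$ and each $z+e_n$. Thus $\mathcal A$ is compact, and its members satisfy

$$\delta\tau\|a\|_1\le1,\qquad a_n\le1\ \text{ for all }n. \tag{8}$$

*Step 1: a bound in expectation.* Put $Y=z+\tau\xi$ and $G=\nabla p(z)$. Convexity gives $p(x)\ge-1+G\cdot(x-z)$ on $\mathbb R_+^N$, so $G\in\mathcal A$. The same inequality, together with (8), gives

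$$E[p(Y)^-]\le1+\delta\tau\|G\|_1\le2.$$

By Lemma 1, $E[p(Y)^+]\le2$ as well. Convexity also shows that $z+\tau\xi/(1+p(Y)^+)\in\mathcal F$. Consequently,

$$E\Big[\max_{a\in\mathcal A}\tau\,a\cdot\xi\Big]\le1+E[p(Y)^+]\le3. \tag{9}$$

*Step 2: removing negative coefficients.* Let $W(\xi)=\max_{a\in\mathcal A}a^+\cdot\xi$. Fix a finite ordered list of members of $\mathcal A$ that contains a maximizer for every $\xi\in\{0,1\}^N$. Let $a(\xi)$ be the first maximizer in the list.

Suppose that $a(\xi)=a$ and $a_n<0$. Changing $\xi_n$ from one to zero preserves the value $a^+\cdot\xi$ and does not increase the value of any competitor. So $a$ remains the first maximizer. It follows that

$$\Pr\big(a(\xi)=a,\ \xi_n=1\big)\le\delta\Pr\big(a(\xi)=a\big)\qquad\text{whenever }a_n<0.$$

By (8), $E[\tau\,a(\xi)^-\cdot\xi]\le1$. Since $W=a(\xi)\cdot\xi+a(\xi)^-\cdot\xi$, inequality (9) yields $\tau E[W]\le4$.

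*Step 3: concentration.* Let $W_n$ be the value of $W$ after $\xi_n$ is set to zero. Then $0\le W-W_n\le a(\xi)_n^+\xi_n\le1$, and these differences sum to at most $W$. The self-bounding inequality gives

$$\Pr(\tau W>8)\le\exp\Big(\frac{4(e-1)-8}{\tau}\Big)\le e^{-1/\tau}.$$

If $\tau W\le8$, then $a\cdot(\tau\xi/8)\le1$ for every $a\in\mathcal A$, so $z+\tau\xi/8\in\mathcal F$. ∎

We can now state the lower bound.

**Theorem 1.** *If $B$ satisfies (5), every $(L,d)$-description of the single-server ON-OFF system above has loss at least $B/96$.*

*Proof.* Assume $B\ge96$, let $\mathcal R$ be a description of $P$, and put $S=\{n:\xi_n=1\}$. By Lemma 2 and (5),

$$\Pr(z+\tau\xi/8\notin\mathcal R)\le Le^{-4N/B^2}\le L(2L)^{-4}\le\tfrac1{16}.$$

Since $N\ge B^2\ln2$, Chebyshev's inequality gives $\Pr(|S|<\delta N/2)\le4B/N<1/2$.

Hence there is a set $S$ with $r|S|\ge1/2$ and $x=z+\tau\mathbf 1_S/8\in\mathcal R$. This point satisfies $x(S)\ge\tau|S|/8=Br|S|/32$. On the other hand, every $y\in P$ satisfies $y(S)\le1+r|S|\le3r|S|$. The ratio is at least $B/96$. ∎

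### B. Sufficient Loss for General Channel Distributions

All inequalities in this subsection come from weighted proportional fairness. The first assertion of the next lemma is the standard optimality condition [16], which also underlies Lozanovskii's factorization [17].

**Lemma 3.** *Let $\Gamma\subset\mathbb R_+^N$ be compact and convex, and suppose that it contains a strictly positive vector. Given a probability vector $\psi$, let $w$ maximize $\sum_{n:\psi_n>0}\psi_n\ln w_n$ over $\Gamma$. Then every $\lambda\in\Gamma$ satisfies*

$$\sum_{n:\psi_n>0}\psi_n\frac{\lambda_n}{w_n}\le1. \tag{10}$$

*If $\Gamma=\Lambda$, then every $\lambda\ge0$ satisfying (10) also satisfies*

$$\sum_n\sqrt{\psi_n\alpha_n\lambda_n}\le\sqrt{h(\alpha)}\qquad\text{for all }\alpha\ge0. \tag{11}$$

*Proof.* The derivative of the objective at $w$ in the direction $\lambda-w$ is nonpositive, which is (10). Inequality (11) follows from (10), the bound $\alpha\cdot w\le h(\alpha)$ and the Cauchy–Schwarz inequality. ∎

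For $\Gamma=\Lambda$, we call (10) the *fairness inequality with weights $\psi$*. We first show that the linear case of Theorem 1 is tight up to logarithmic factors. A bound of this order also follows from [10].

**Theorem 2.** *For each integer $1\le b\le N$, every MQMS region has a linear description with at most $(N+1)^b$ inequalities and loss at most $\sqrt{N/b}+\sum_{i=1}^{b-1}1/i$. In particular, $N+1$ inequalities give loss at most $\sqrt N$.*

*Proof.* Use the fairness inequalities with uniform weights on $\mathcal N$ and on each nonempty set of at most $b$ queues. Let $\lambda\ge0$ satisfy them, and let $h(\alpha)=1$. Arrange the numbers $\alpha_n\lambda_n$ as $x_1\ge\dots\ge x_N$. By (11), $x_i\le1/i$ for $i\le b$, and $\sum_i\sqrt{x_i}\le\sqrt N$. Therefore

$$\alpha\cdot\lambda\le\sum_{i<b}\frac1i+\frac1{\sqrt b}\sum_{i\ge b}\sqrt{x_i}\le\sum_{i<b}\frac1i+\sqrt{N/b}.$$

The claim follows from (2). ∎

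To go below the square root, we attach one fairness inequality to each term of (3). Their weights are chosen together with an ellipsoid.

**Lemma 4.** *If $h$ has the form (3), then $\Lambda$ has a description with loss at most $N^{1/3}$ that consists of $s$ linear inequalities and one inequality*

$$\sum_{n=1}^N\frac{\lambda_n^2}{\sigma_n^2}\le N,\qquad \sigma_n>0. \tag{12}$$

*Proof.* For a tuple $\Psi=(\psi^1,\dots,\psi^s)$ of probability vectors, put

$$\sigma_n(\Psi)=\sum_jc^j_n\sqrt{\psi^j_n}.$$

Let $\Gamma$ consist of the vectors $y\ge0$ such that, for some $\Psi$, we have $y_n\le\sigma_n(\Psi)^2$ for all $n$. The function

$$\sigma_n(\Psi)^2=\sum_{i,j}c^i_nc^j_n\sqrt{\psi^i_n\psi^j_n}$$

is continuous and concave in $\Psi$. Hence $\Gamma$ is compact and convex. By (4) and $\psi^j_n\le\sqrt{\psi^j_n}$, it contains $(\lambda_1^2,\dots,\lambda_N^2)$ for every $\lambda\in\Lambda$.

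Apply Lemma 3 to $\Gamma$ with uniform weights. By monotonicity of the objective, the maximizer has coordinates $\sigma_n(\Psi)^2>0$ for some $\Psi$. Fix this tuple and set $\sigma_n=\sigma_n(\Psi)$. Then (12) holds on $\Lambda$. Our description consists of (12) and the fairness inequalities of $\Lambda$ with weights $\psi^1,\dots,\psi^s$.

Let $\lambda\ge0$ satisfy these inequalities, and let $\alpha\ge0$. By (11),

$$\begin{aligned}\sum_n\sigma_n\alpha_n^{3/2}\lambda_n^{1/2}&=\sum_j\sum_n\alpha_nc^j_n\sqrt{\psi^j_n\alpha_n\lambda_n}\\&\le\sum_j\Big(\max_n\alpha_nc^j_n\Big)\sqrt{h(\alpha)}=h(\alpha)^{3/2}.\end{aligned}$$

Hölder's inequality and (12) now give

$$\alpha\cdot\lambda=\sum_n\Big(\frac{\lambda_n^2}{\sigma_n^2}\Big)^{1/3}\Big(\sigma_n\alpha_n^{3/2}\lambda_n^{1/2}\Big)^{2/3}\le N^{1/3}h(\alpha).$$

Thus $\lambda\in N^{1/3}\Lambda$. ∎

**Theorem 3.** *Every MQMS region, in the packet or the fluid model, has a description with loss at most $2N^{1/3}$ that consists of one inequality (12) and $O(N\log^{7/2}N)$ linear inequalities. The implied constant is absolute.*

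*Proof.* Choose a nonnegative random matrix $C'$ with finitely many values such that $\sum_kE|C_{n,k}-C'_{n,k}|\le m_n/(10N)$ for each $n$. Its function $h'$ has the form (3). Since $\alpha_nm_n\le h(\alpha)$,

$$|h'(\alpha)-h(\alpha)|\le\sum_n\frac{\alpha_nm_n}{10N}\le\frac{h(\alpha)}{10}.$$

Apply the sparsification theorem with $\varepsilon=1/10$ to the seminorms $x\mapsto\max_nc_n^j|x_n|$ that make up $h'$, and divide the result by $0.81$. We obtain a function $h''$ of the form (3) with $O(N\log^{7/2}N)$ terms and $h\le h''\le2h$. Its region $\Lambda''$ satisfies $\Lambda\subseteq\Lambda''\subseteq2\Lambda$. Now apply Lemma 4 to $\Lambda''$. ∎

Combining Theorem 3 with Theorem 1 for $B=N^{1/3}/d^2$ determines the optimal order.

**Corollary 1.** *There is an absolute constant $c_0$ with the following property. Let $d\ge2$ and $c_0N\log^{7/2}N\le L\le\frac12\exp(N^{1/3})$. Over all MQMS systems with $N$ queues, the worst-case value of the best loss of an $(L,d)$-description lies between*

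$$\frac{N^{1/3}}{96d^2}\qquad\text{and}\qquad 2N^{1/3}.$$

The following counting argument, of the kind used for sketching valuations in [18], shows that Theorem 3 fails for general down-closed polytopes.

*Example.* Let $N=q^2$ with $q$ prime, and fix an integer $1\le u<q$. The polynomials of degree at most $u$ over $\mathbb F_q$ have $T=q^{u+1}$ graphs $S_1,\dots,S_T\subset\mathbb F_q^2$. Each graph has $q$ points, and two graphs share at most $u$ points. For $I\subseteq\{1,\dots,T\}$, put

$$\Gamma_I=\{\lambda\in[0,1]^N:\ \lambda(S_i)\le u\ \text{ for }i\in I\}.$$

A description of $\Gamma_I$ with loss below $q/u$ contains $\mathbf 1_{S_i}$ exactly when $i\notin I$. By the Sauer–Shelah lemma, $L$ inequalities of degree $d$ select at most $(T+1)^{L(N+1)^d}$ subsets of these $T$ points. If $d$ is fixed and $L$ is polynomial in $N$, this is less than $2^T$ for a large enough constant $u$ and all large $q$. Hence some $\Gamma_I$ forces loss $\Omega(\sqrt N)$.

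### C. Exact Threshold for MQMS Systems with Independent Links

We now consider the packet model with independent links. Put

$$D=KM,\qquad \gamma^*=\frac{D}{1-e^{-D}}.$$

The next lemma extends the correlation gap bound, which is the case $D=1$.

**Lemma 5.** *If the links are independent, the $N+1$ inequalities*

$$\lambda_n\le m_n\quad(n\in\mathcal N),\qquad \sum_n\lambda_n\le D \tag{13}$$

*form a description with loss at most $\gamma^*$.*

*Proof.* The inequalities hold on $\Lambda$ because $h(e_n)=m_n$ and $h(\mathbf 1)\le D$.

To bound the loss, start from $h(\alpha)\ge E[\max_{n,k}\alpha_nC_{n,k}]$. A nondecreasing convex function $\varphi$ satisfies $\varphi(i)\ge\varphi(0)+i(\varphi(1)-\varphi(0))$ at every integer $i\ge0$. We may therefore replace the links, one at a time, by independent Bernoulli variables with means $\beta_{n,k}=\min\{1,E[C_{n,k}]\}$, without increasing this expectation.

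Let $Q_u=\{n:\alpha_n>u\}$. Since $1-\beta_{n,k}\le e^{-E[C_{n,k}]}$, we obtain

$$h(\alpha)\ge\int_0^\infty\big(1-e^{-m(Q_u)}\big)\,du.$$

If $\lambda\ge0$ satisfies (13), then concavity and monotonicity of $1-e^{-x}$ give, for every $Q\subseteq\mathcal N$,

$$\lambda(Q)\le\min\{m(Q),D\}\le\gamma^*\big(1-e^{-m(Q)}\big).$$

Hence $\alpha\cdot\lambda=\int_0^\infty\lambda(Q_u)\,du\le\gamma^*h(\alpha)$. ∎

For the converse, we combine weak links to the first server with rare bursts at the full rate. Let $A_n$ and $U_{n,k}$ be mutually independent Bernoulli variables with means $\omega$ and $\pi$, respectively. Define

$$C_{n,1}=\max\{A_n,MU_{n,1}\},\qquad C_{n,k}=MU_{n,k}\quad(k\ge2). \tag{14}$$

The *burst rule* assigns each server $k$ to a uniformly chosen queue with $U_{n,k}=1$, if there is one. It gives every queue mean service at least $D(1-e^{-N\pi})/N$.

**Theorem 4.** *Every packet system with independent links has a description by $N+1$ linear inequalities with loss at most $\gamma^*$. Conversely, fix $K$, $M$ and $\varepsilon>0$. There is $c>0$ such that, for all large $N$, some system with independent links has no description by at most $e^{cN}$ linear inequalities with loss below $\gamma^*-\varepsilon$.*

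*Proof.* The first statement is Lemma 5. For the second, fix $\theta\in(0,1/4]$ and put $\rho=(1-\theta)^2$. For large $N$, use (14) with

$$\omega=\frac{D}{\theta^2N},\qquad \pi=\frac1{\theta N}.$$

We first claim that every set $H$ of $\lfloor\theta/\omega\rfloor$ queues satisfies

$$\rho\Big(\omega\mathbf 1_H+\frac DN\mathbf 1\Big)\in\Lambda. \tag{15}$$

If exactly one $n\in H$ has $A_n=1$, assign the first server to it. If no $n\in H$ has $A_n=1$, use the burst rule. Since $(1-\omega)^{|H|}\ge1-\theta$ and $1-e^{-1/\theta}\ge1-\theta$, the mean service vector dominates the vector in (15).

Next, suppose that $a\cdot\lambda\le b$ holds on $\Lambda$. Then $h(a^+)\le b$, because $\Lambda$ is down-closed. On the orthant, the given inequality is thus implied by $a^+\cdot\lambda\le h(a^+)$. We may therefore assume that each inequality of the description reads $\alpha\cdot\lambda\le1$, with $\alpha\ge0$ and $h(\alpha)=1$.

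Fix such an $\alpha$, and let $H$ index its $\lfloor\theta/\omega\rfloor$ largest entries. For large $N$, we have $\omega|H|\ge\theta/2$. By (15), $\rho\omega\,\alpha(H)\le1$. Since $\rho\ge1/2$, it follows that $\alpha_n\le4/\theta$ for $n\notin H$.

Let $S$ contain each queue independently with probability $\theta^2$. Then $\omega\,\alpha(S\setminus H)$ has mean at most $(D/N)\alpha(\mathcal N)$ and is a sum of independent terms in $[0,4D/(\theta^3N)]$. By Hoeffding's inequality and (15),

$$\omega\,\alpha(S)\le\omega\,\alpha(H)+\frac DN\alpha(\mathcal N)+\theta\le\rho^{-1}+\theta, \tag{16}$$

except with probability at most $\exp(-\theta^8N/(8D^2))$.

Take $c=\theta^8/(16D^2)$. A union bound and the law of large numbers give a set $S$ with $|S|=(1+o(1))\theta^2N$ for which (16) holds for every listed inequality. The description then contains $\omega\mathbf 1_S/(\rho^{-1}+\theta)$. However, $\omega|S|=D+o(1)$, while

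$$h(\mathbf 1_S)\le1-(1-\omega)^{|S|}+D\pi|S|=1-e^{-D}+D\theta+o(1).$$

The loss is therefore at least

$$\frac{D}{(\rho^{-1}+\theta)(1-e^{-D}+D\theta)}-o(1).$$

The fraction tends to $\gamma^*$ as $\theta\to0$, so a small enough $\theta$ proves the claim. ∎

For the model of [3], Theorem 4 says that $N+1$ inequalities certify a fraction $1-1/e$ of the region. Certifying any larger constant fraction requires $2^{\Omega(N)}$ linear inequalities in the worst case.

Finally, for fixed $K$, $M$ and large $N$, polynomially many convex inequalities of fixed degree cannot improve on the order $KM$.

**Corollary 2.** *Let $B\le KM$ satisfy (5). There is a packet system with $K$ servers, maximum rate $M$ and independent links for which every $(L,d)$-description has loss at least $B/288$.*

*Proof.* Use (14) with $\omega=1$ and $\pi=B/(DN)$. Then $h(\alpha)\le\max_n\alpha_n+r\sum_n\alpha_n$, so $\Lambda\subseteq P$, with $P$ as in (6).

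The first server alone gives $\Delta\subseteq\Lambda$. Since $N\pi\le1$, the burst rule gives $[0,r/2]^N\subseteq\Lambda$. Mixing these two sets with weights $1/3$ and $2/3$ shows that $P/3\subseteq\Lambda$.

If $\mathcal R$ describes $\Lambda$ with loss $\gamma$, then $3\mathcal R$ describes $P$ with loss at most $3\gamma$. Theorem 1 completes the proof. ∎

## V. Conclusions

We determined how much accuracy is lost when the MQMS stability region is described by a short list of inequalities in the rates. For lists of polynomial length, the optimal worst-case factor is $N^{1/2+o(1)}$ with linear inequalities and $\Theta(N^{1/3})$ with convex polynomial inequalities of any fixed degree $d\ge2$. One ellipsoid, added to a nearly linear number of half-spaces, attains the latter order. With independent links and fixed $K$ and $M$, the elementary description (13) is asymptotically optimal in the worst case among all linear descriptions of subexponential length.

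For linear lists of polynomial length and arbitrary channels, our bounds still differ by a factor of order $\sqrt{\log N}$. We have not optimized the dependence on $d$, and the lower bounds do not cover nonconvex polynomials.
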